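# Stable Polygamy for Spectrum Access: The Always-Solvable Interference Graphs and Linear-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the stable polygamy problem (SPP) of Ben Ami and Cohen, $L$ cells and $K$ channels rank each other strictly, and cells that are adjacent in an interference graph $G=(\mathcal L,\mathcal E)$ may not share a channel. A stable allocation need not exist. Ben Ami and Cohen proved that one exists under all rankings when $G$ is a disjoint union of complete graphs. We determine all graphs with this property: they are the parity graphs for $K=2$ and the block graphs for $K\ge3$.

In both cases we compute a stable allocation in time $O(KL+|\mathcal E|)$, which is linear in the input. The block-graph algorithm also solves, in time $O(K(L+|\mathcal E|))$, every instance in which each block is complete or has a common utility of its own.

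Finally, we settle their open problem on the Re-Propose and Reject (RP&R) algorithm. On forests it reaches stability within $L$ iterations if $K\le2$. For every $K\ge3$ there are a tree and rankings on which it cycles forever.

**Index Terms**—Spectrum access, stable matching, channel reuse, interference graph, kernels, parity graphs.

## I. Introduction

A wireless network serves more cells than it has channels by giving the same channel to cells that do not interfere. Cells favor the channels on which they achieve high rates, while the manager of each channel has its own priorities among the cells. An allocation is stable if every cell that is denied a better channel can point to an interfering user of that channel with higher priority. Before adopting this criterion, an operator needs to know whether the topology guarantees that it can be met, and at what computational cost.

### A. Stable Matching with Channel Reuse

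When all cells interfere, stable allocations are the stable matchings of Gale and Shapley [2], which were applied to spectrum access in [3]. Ben Ami and Cohen [1] introduced the SPP to allow an arbitrary interference graph. They solved it on every graph when both sides derive their preferences from one utility matrix.

For general rankings they gave an unsolvable instance, and proved that their RP&R algorithm succeeds on disjoint unions of complete graphs. On acyclic graphs, RP&R reached stability within $L$ iterations in over a million random trials, and they left the proof as an open problem.

### B. Main Results

**1) The exact class of always-solvable graphs:** Under strict rankings, we replace the sufficient condition of [1] by a necessary and sufficient one, for every number of channels (Theorem 1).

**2) A linear-time algorithm for block graphs:** The Prune and Commit algorithm uses two runs of deferred acceptance per block. It also handles networks that mix complete blocks with common-utility blocks (Theorem 3). This covers both solvable cases of [1], provided the utilities have no ties.

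**3) A linear-time algorithm for two channels on parity graphs:** We show that a part of a parity graph attached through a split can be replaced by a single cell described by four numbers (Theorem 4).

**4) The open problem on acyclic graphs:** RP&R succeeds on all forests under all rankings if and only if $K\le2$ (Theorem 5).

### C. Other Related Work

Stable matchings are kernels of oriented line graphs [4]. In the same way, stable polygamies are kernels in an orientation of the Cartesian product of $G$ with a complete graph. Boros and Gurvich [5] proved that every clique-acyclic orientation of a perfect graph has a kernel, and the perfect Cartesian products were characterized in [6], [7]. Once the kernel formulation is made, bare existence for our two classes can be deduced from those results, and our unsolvable instances are odd holes in these products. That route gives no efficient algorithm: Csáji [8] recently showed that finding such a kernel in a general perfect graph is PPAD-hard. Our proofs do not use [5]–[7].

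The closest algorithmic work is by Pass-Lanneau, Igarashi and Meunier [9], who compute kernels by decomposing along clique cutsets; see [10] for a recent algorithm on related graphs. The method of [9] can be applied to block graphs and gives polynomial time. Section IV adapts their idea and obtains linear time. Clique cutsets do not suffice for parity graphs, and we know of no earlier polynomial algorithm for that case. Lemma 5 uses monotone fixed points, a standard tool in stable matching [11]. Subsequent work on the SPP [12] concerns learning an unknown common utility.

## II. System Model and Problem Formulation

Let $G=(\mathcal L,\mathcal E)$ be an undirected graph on $L$ cells, and let $\mathcal S=\{1,\dots,K\}$ be the set of real channels. Each cell strictly ranks the channels, and each channel strictly ranks the cells. A virtual channel $V$, which is not counted in $K$, is every cell's last choice. A *polygamy* is a map $\phi:\mathcal L\to\mathcal S\cup\{V\}$, and we say that $\ell$ *holds* $\phi(\ell)$.

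**Definition 1** (Stability [1]). A polygamy is *harmonious* if no two adjacent cells hold the same real channel. A real channel $s$ is *available* to $\ell$ if it is not held by any neighbor of $\ell$ that $s$ prefers to $\ell$. A harmonious polygamy $\phi$ is *stable* if no cell $\ell$ prefers an available channel to $\phi(\ell)$.

**Definition 2.** The graph $G$ is *$K$-solvable* if every choice of rankings with $K$ real channels admits a stable polygamy.

A *block* is a maximal connected subgraph with no cut vertex of its own. A *block graph* is a graph whose blocks are all complete. Examples are forests and disjoint unions of complete graphs.

A *parity graph* is a graph in which any two induced paths with the same endpoints have lengths of equal parity. Examples are block graphs and bipartite graphs, such as square grids.

**Theorem 1** (Main theorem).

1. *Every graph is $1$-solvable.*
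2. *A graph is $2$-solvable if and only if it is a parity graph.*
3. *For $K\ge3$, a graph is $K$-solvable if and only if it is a block graph.*

*On every $K$-solvable graph, a stable polygamy for given strict rankings can be computed in time $O(KL+|\mathcal E|)$.*

For $K=1$, scan the cells in the channel's order and give the channel to each cell to which it is available. The other statements follow from Theorems 2, 3 and 4.

It is convenient to let each cell $\ell$ have a *list* $A(\ell)\subseteq\mathcal S$. In a *list instance*, a cell may hold only a listed channel or $V$, and only listed channels count in Definition 1. Its *completion* is an ordinary instance in which both sides keep their order on the listed pairs and rank the unlisted pairs below them. For a polygamy $\phi$ of the completion, $\phi^\circ$ is obtained by replacing every unlisted assignment by $V$.

**Lemma 1.** *If $\phi$ is stable in the completion, then $\phi^\circ$ is stable in the list instance.*

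*Proof.* Clearly $\phi^\circ$ is harmonious. If $\ell$ prefers $s\in A(\ell)$ to $\phi^\circ(\ell)$, then it prefers $s$ to $\phi(\ell)$. So $\phi(\ell')=s$ for a neighbor $\ell'$ that $s$ prefers to $\ell$. Since $(\ell,s)$ is listed, so is $(\ell',s)$. Hence $\phi^\circ(\ell')=s$. ∎

## III. Graph-Theoretic Analysis of the SPP

### A. Formulation as a Kernel Problem

Let $D$ be the digraph whose vertices are the listed cell–channel pairs, with the following arcs:

- $(\ell,s)\to(\ell,t)$ if $\ell$ prefers $t$ to $s$;
- $(\ell,s)\to(\ell',s)$ if $\ell$ and $\ell'$ are adjacent and $s$ prefers $\ell'$ to $\ell$.

By Definition 1, a set $M$ of pairs is the set of real assignments of a stable polygamy exactly when, for every pair $p$,

$$p\in M\iff\text{no arc leads from }p\text{ into }M. \tag{1}$$

Such a set is a *kernel*. A directed odd cycle has no kernel, because (1) forces membership to alternate around it.

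### B. Unsolvable Scenarios

**Theorem 2.** *If $G$ is not a parity graph, it is not $K$-solvable for any $K\ge2$. If $G$ is not a block graph, it is not $K$-solvable for any $K\ge3$.*

*Proof.* Suppose that nonadjacent cells $u,v$ are joined by internally disjoint induced paths $P,Q$, of lengths $|P|,|Q|\ge2$. Consider the tour that goes from $u$ to $v$ along $P$ and returns along $Q$. We build a list instance as follows.

- If $|P|+|Q|$ is odd, the cells of $P$ list channel 1 and the cells of $Q$ list channel 2.
- If $|P|+|Q|$ is even and $K\ge3$, choose an interior cell $w$ of $Q$. The cells of $P$ list channel 1, those of $Q[v,w]$ list channel 2, and those of $Q[w,u]$ list channel 3.

No other pair is listed. Each channel prefers the later cells of its own segment of the tour. A cell that lists two channels prefers the one on which the tour leaves it.

Each segment is an induced path, and only the endpoints of segments list two channels. Therefore $D$ is a directed cycle, of length $|P|+|Q|+2$ in the first case and $|P|+|Q|+3$ in the second. This length is odd, so by Lemma 1 the completion has no stable polygamy.

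It remains to find the paths. If $G$ is not a parity graph, choose induced paths $P,Q$ with common endpoints and different parities, with $|P|+|Q|$ minimum. The endpoints are nonadjacent, since adjacent cells are joined by only one induced path. If the paths shared an interior cell, cutting both there would give two pairs of induced paths with common endpoints. One of these pairs would have different parities, contradicting minimality. So the first construction applies.

If $G$ is not a block graph, some block contains nonadjacent cells $u,v$. By Menger's theorem they are joined by two internally disjoint paths. Replace each by a shortest $u$–$v$ path in the subgraph induced by its cells. The new paths are induced, so one of the two constructions applies. ∎

## IV. Solving the SPP on Block Graphs

### A. Solving a Single Block

A block $B$ *has a common utility* if there are distinct numbers $u(\ell,s)$, for $\ell\in B$ and $s\in\mathcal S$, that increase along every arc of $D$ within $B\times\mathcal S$. Different blocks may use unrelated numbers. A topological sort finds such numbers whenever they exist.

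Given lists for the cells of $B$, the routine $\mathrm{Solve}(B)$ returns a stable polygamy of the list instance on $B$.

- **If $B$ is complete,** it runs channel-proposing deferred acceptance. Each free channel proposes down its ranking of $B$. Each cell keeps its best listed proposer and rejects all others. The result is stable, and the set of proposals made does not depend on the order in which free channels act [2], [13].
- **Otherwise, if $B$ has a common utility,** it applies the greedy rule of [1]. It scans the listed pairs by decreasing utility, and matches $(\ell,s)$ if $\ell$ is unmatched and no neighbor holds $s$. Every skipped pair has an arc to a matched pair, so (1) holds.

Fix a cell $r\in B$ and the lists of the other cells. Let $\psi_V$ be the output when $r$ has an empty list, and let $O_B$ be the set of real channels available to $r$ under $\psi_V$. For $s\in O_B$, let $\psi_s$ be the output when $r$ lists only $s$.

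**Lemma 2.** *For every $s\in O_B\cup\{V\}$ we have $\psi_s(r)=s$. Moreover, every real channel $t\notin O_B$ that $r$ prefers to $s$ is unavailable to $r$ under $\psi_s$.*

*Proof.* For $s=V$ this is the definition of $O_B$. Let $s\in O_B$.

Suppose that $B$ is complete. In the run producing $\psi_V$, a channel that never proposes to $r$ ends with a cell that it prefers to $r$. A channel that does propose to $r$ ends with a worse cell or with none. Thus $O_B$ is exactly the set of channels that propose to $r$.

With the same scheduling, the run producing $\psi_s$ agrees with this run until $s$ proposes to $r$. Then $r$ keeps $s$ for good. This second run can also be read as an unfinished run for the empty list, in which $r$ rejects $s$ and $s$ is never scheduled again. By order independence, all of its proposals occur in the first run. Hence a channel $t\notin O_B$ never proposes to $r$, and it ends with a cell that it prefers to $r$.

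Suppose instead that the greedy rule is used. The two scans agree until the pair $(r,s)$ is reached. A neighbor of $r$ holding $s$ at that moment would be preferred by $s$ to $r$ and would hold $s$ in $\psi_V$, contrary to $s\in O_B$. So $r$ receives $s$.

If $t\notin O_B$ and $r$ prefers $t$ to $s$, then some neighbor $w$ has $\psi_V(w)=t$ and $u(w,t)>u(r,t)>u(r,s)$. This match was made before the scans diverged, so it belongs to $\psi_s$ as well. ∎

### B. The Prune and Commit Algorithm

We treat each connected component separately. Fix a root cell $\rho$. The *top* $r_B$ of a block $B$ is its cell nearest to $\rho$, and its other cells are its *own* cells. Every cell except $\rho$ is an own cell of exactly one block. Order the blocks so that $B$ comes after every block whose top is an own cell of $B$.

**Algorithm 1: Prune and Commit**

1. Set $A(\ell)\gets\mathcal S$ for every cell $\ell$.
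2. *(Prune.)* For each block $B$ in order, run $\mathrm{Solve}(B)$ with the lists $A$ for the own cells and the empty list for $r_B$. Compute $O_B$ and set $A(r_B)\gets A(r_B)\cap O_B$.
3. Let $\phi(\rho)$ be the best choice of $\rho$ in $A(\rho)\cup\{V\}$.
4. *(Commit.)* For each block $B$ in reverse order, run $\mathrm{Solve}(B)$ with the lists $A$ for the own cells and the list $\{\phi(r_B)\}\setminus\{V\}$ for $r_B$. Copy the output to $\phi$ on the own cells.

**Theorem 3.** *Let $K$ be arbitrary, and suppose that every block of $G$ is complete or has a common utility. Then Algorithm 1 returns a stable polygamy in time $O(K(L+|\mathcal E|))$. On block graphs the time is $O(KL+|\mathcal E|)$.*

*Proof.* The lists of the own cells of $B$ are final when $B$ is treated in step 2. Both calls on $B$ therefore use the same lists for them.

When $B$ is treated in step 4, the value $\phi(r_B)$ is already fixed and belongs to $A(r_B)\cup\{V\}\subseteq O_B\cup\{V\}$. By Lemma 2, $\phi$ agrees on all of $B$, including its top, with $\psi_{\phi(r_B)}$. Every edge lies in a block, so $\phi$ is harmonious.

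Suppose that $\ell$ prefers $t$ to $\phi(\ell)$. If $t\in A(\ell)$, then $\ell\ne\rho$ by step 3. Stability within the block that owns $\ell$ shows that $t$ is unavailable to $\ell$. If $t\notin A(\ell)$, then $t\notin O_B$ for some block $B$ with top $\ell$, and Lemma 2 shows that $t$ is unavailable to $\ell$. Hence $\phi$ is stable.

The blocks are found in time $O(L+|\mathcal E|)$ [14], and $\sum_B|B|\le2L$. One scan of each channel's ranking produces its restrictions to all blocks, in total time $O(KL)$. Each block is solved twice. A complete block costs $O(K|B|)$. Any other block costs $O(K(|B|+|\mathcal E(B)|))$, including the topological sort, for which only arcs between consecutive choices of a cell are needed. Summing over the blocks gives both bounds. ∎

## V. Solving the Two-Channel SPP on Parity Graphs

Throughout this section $K=2$ and $\bar s=3-s$. The maximum of an empty set is $0$.

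### A. A Bidding Formulation

We embed the SPP in a larger model that is preserved when a group of cells is merged into one. Each cell $v$ has numbers $0\le l_s(v)\le h_s(v)$ for $s=1,2$. An *allocation* is a pair $J=(J_1,J_2)$ of sets of cells, which may overlap. Under $J$, the *bid* of $v$ on $s$ is

$$b_s(v)=\begin{cases}l_s(v)&\text{if }v\in J_{\bar s},\\ h_s(v)&\text{otherwise.}\end{cases}$$

The cell $v$ is *covered on $s$* if $b_s(v)\le\max\{b_s(w):w\in J_s\text{ adjacent to }v\}$. An allocation is an *equilibrium* if, for both $s$, the set $J_s$ is independent and every cell outside $J_s$ is covered on $s$.

Given rankings, let $r_s(v)\in\{1,\dots,L\}$ be the priority of $v$ on channel $s$, with $L$ the best. If $f$ is the first choice of $v$, put

$$h_f(v)=l_f(v)=r_f(v),\qquad h_{\bar f}(v)=r_{\bar f}(v),\qquad l_{\bar f}(v)=0. \tag{2}$$

**Lemma 3.** *Let $J$ be an equilibrium for (2). Let $\phi(v)$ be the best channel $s$ for $v$ with $v\in J_s$, or $V$ if there is none. Then $\phi$ is stable.*

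*Proof.* Independence of $J_1$ and $J_2$ makes $\phi$ harmonious. If $v$ prefers $s$ to $\phi(v)$, then $v\notin J_s$ and $b_s(v)=r_s(v)>0$. So some neighbor $w\in J_s$ has $b_s(w)\ge r_s(v)$. Since this bid is positive, (2) gives $b_s(w)=r_s(w)$ and $\phi(w)=s$. Priorities are distinct, so $s$ prefers $w$ to $v$. ∎

### B. Replacing a Subnetwork by One Cell

Let $F\subseteq X\subseteq\mathcal L$. The pair $(X,F)$ is *detachable* if all cells of $F$ have the same set $N$ of neighbors outside $X$, and the cells of $X\setminus F$ have no neighbors outside $X$. For $F\neq\emptyset$, *contracting* $X$ means replacing it by a new cell $m$ with neighborhood $N$.

**Definition 3.** A *summary* of $(X,F)$ consists of numbers $0\le l_s(m)\le h_s(m)$ and, for each $A\subseteq\{1,2\}$, an allocation $J^A$ of $G[X]$ whose two sets are independent. Write $z_s=l_s(m)$ if $\bar s\in A$, and $z_s=h_s(m)$ otherwise. With bids and covering evaluated under $J^A$ in $G[X]$, we require for both $s$:

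- **(i)** If $s\in A$, then every cell of $X\setminus J^A_s$ is covered on $s$, and $\max\{b_s(v):v\in F\cap J^A_s\}\ge z_s$.
- **(ii)** If $s\notin A$, then $F\cap J_s^A=\emptyset$. Moreover, every cell of $X\setminus J^A_s$ either is covered on $s$, or lies in $F$ and bids at most $z_s$.

**Lemma 4.** *Let $(X,F)$ be detachable with $F\ne\emptyset$, and give $m$ the numbers of a summary. Let $I$ be an equilibrium of the contracted graph, and put $A=\{s:m\in I_s\}$. Then the sets $J_s=(I_s\setminus\{m\})\cup J_s^A$ form an equilibrium of $G$.*

*Proof.* Cells outside $X$ bid as under $I$, and cells in $X$ bid as under $J^A$. The bid of $m$ on $s$ under $I$ is $z_s$. All edges leaving $X$ join $F$ to $N$.

If $s\in A$, then $N\cap I_s=\emptyset$, so $J_s$ is independent. The cells of $X\setminus J_s$ are covered by (i). A cell of $N$ that was covered by $m$ bids at most $z_s$, so it remains covered, again by (i).

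If $s\notin A$, then $F\cap J_s=\emptyset$, so $J_s$ is independent. Covering outside $X$ is unchanged. A cell of $X\setminus J_s$ that is not covered inside $X$ lies in $F$ and bids at most $z_s$. Since $m$ was covered, $z_s\le\max\{b_s(w):w\in N\cap I_s\}$. That cell is adjacent to all of $N$, so it is covered in $G$. ∎

The next two lemmas supply all the summaries that we need.

**Lemma 5.** *Suppose that $G[X]$ is bipartite with classes $X_1,X_2$, and that $F\subseteq X_1$. Then a summary of $(X,F)$ can be computed in time linear in the size of $G[X]$. Taking $F=\emptyset$ gives an equilibrium of $G[X]$.*

*Proof.* Say that $w$ *beats* a neighbor $v$ on $s$ if $w\in J_s$ and $b_s(w)\ge b_s(v)$, where equality counts only if $w\in X_1$. For $A\subseteq\{1,2\}$, let $\Phi_A(J)$ be the allocation whose $s$-th set consists of the cells unbeaten on $s$ under $J$, with the cells of $F$ removed if $s\notin A$.

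*Monotonicity.* View an allocation as a set of pairs $(v,s)$. Call $(v,s)$ *positive* if $v\in X_s$, and *negative* otherwise. Write $J\preceq J'$ if $J'$ arises from $J$ by adding positive pairs and removing negative ones.

The pair $(v,\bar s)$ has the opposite sign to $(v,s)$. Moving up in $\preceq$ can therefore only raise the bids of positive pairs and lower those of negative pairs. For each neighbor $w$ of $v$, the pair $(w,s)$ also has the opposite sign to $(v,s)$. Hence an unbeaten positive pair stays unbeaten, and a beaten negative pair stays beaten. So $\Phi_A$ is monotone on a finite lattice. Let $J^A$ be its least fixed point.

Both sets of $J^A$ are independent, since of two adjacent members one would beat the other. A beaten cell is covered.

*Comparison of the four fixed points.* The pairs in $F\times\{1\}$ are positive, and those in $F\times\{2\}$ are negative. Thus $\Phi_{\{2\}}\preceq\Phi_A\preceq\Phi_{\{1\}}$ pointwise. Iterating from the least allocation gives $J^{\{2\}}\preceq J^A\preceq J^{\{1\}}$.

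Let $y_s(A)$ be the largest bid on $s$ among the cells of $F$ that are unbeaten on $s$ under $J^A$. By the preceding paragraphs, $y_1$ can only rise and $y_2$ can only fall as we move up in $\preceq$. Therefore

$$y_s(\{\bar s\})\le y_s(A)\le y_s(\{s\})\qquad\text{for all }s\text{ and }A. \tag{3}$$

Set $h_s(m)=y_s(\emptyset)$ and $l_s(m)=y_s(\{\bar s\})$. By (3), $l_s(m)\le h_s(m)$. If $s\notin A$, then $z_s=y_s(A)$, which gives (ii). If $s\in A$, the maximum in (i) equals $y_s(A)$. By (3) we have $y_s(\{s\})\ge h_s(m)$ and $y_s(\{1,2\})\ge l_s(m)$, which gives (i).

*Running time.* Start from the least allocation, and repeatedly flip one pair on which $J$ and $\Phi_A(J)$ disagree. Monotonicity preserves both $J\preceq\Phi_A(J)$ and $J\preceq J^A$. So every pair flips at most once, and the process ends at $J^A$. Maintain, for every pair, the number of neighbors that beat it, together with a queue of disagreeing pairs. A flip at $v$ affects only the edges at $v$, so it costs $O(1+\deg v)$. ∎

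**Lemma 6.** *If $X=F$ consists of two adjacent cells, then a summary can be computed in constant time.*

*Proof.* Let $w_s\in X$ maximize $h_s$, and let $w'_s$ be the other cell. Set

$$h_s(m)=h_s(w_s),\qquad l_s(m)=\max\{l_s(w_{\bar s}),\,h_s(w'_{\bar s})\}.$$

Every possible bid on $s$ is at most $h_s(m)$. In particular $l_s(m)\le h_s(m)$, and the empty allocation serves as $J^\emptyset$.

For $A=\{s\}$, take $J_s=\{w_s\}$ and $J_{\bar s}=\emptyset$. On $s$, the cell $w_s$ bids $h_s(m)$ and covers $w_s'$. On $\bar s$, the larger of the two bids is exactly $l_{\bar s}(m)$.

For $A=\{1,2\}$ and $w_1\ne w_2$, take $J_s=\{w_s\}$ for both $s$. Each $w_s$ bids $h_s(m)$ on $s$, so (i) holds.

Finally, let $A=\{1,2\}$ and $w_1=w_2=u$, and call the other cell $v$. Then $l_s(m)=\max\{l_s(u),h_s(v)\}$. There are two cases.

- If $l_s(u)\ge h_s(v)$ for both $s$, take $J_1=J_2=\{u\}$. On each $s$, the cell $u$ bids $l_s(m)$ and covers $v$.
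- If $h_s(v)>l_s(u)$ for some $s$, take $J_s=\{v\}$ and $J_{\bar s}=\{u\}$. On $s$, the cell $v$ bids $l_s(m)$ and covers $u$. On $\bar s$, the cell $u$ bids $h_{\bar s}(m)$ and covers $v$. ∎

### C. The Summarize and Expand Algorithm

A *split* of a connected graph is a partition $(X,Y)$ of its cells, with $|X|,|Y|\ge2$, such that $(X,F)$ is detachable for some $F$. Splitting replaces the graph by two graphs, obtained by contracting $Y$ and $X$, respectively, to *marker* vertices. Repeated splitting produces a tree of *pieces*, in which adjacent pieces are linked through a pair of markers.

We use two published facts about the canonical split decomposition of a connected graph.

- It has total size $O(L+|\mathcal E|)$ and can be computed in that time [15], [16].
- The graph is a parity graph if and only if every piece is complete or bipartite [17].

**Algorithm 2: Summarize and Expand** (applied to each component)

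1. Assign the numbers (2) and compute the split decomposition.
2. *(Summarize.)* While more than one piece remains, take a leaf piece. Let $X$ be its non-marker cells and $F$ the neighbors of its marker.
   - If the piece is bipartite, contract $X$ using Lemma 5.
   - Otherwise it is complete. Contract the cells of $X$ two at a time using Lemma 6.

   Delete the piece. The resulting cell takes the place of the linked marker in the adjacent piece.
3. If the last piece is not bipartite, contract it to one cell using Lemma 6. Find an equilibrium of what remains using Lemma 5 with $F=\emptyset$.
4. *(Expand.)* Undo the contractions in reverse order using Lemma 4, and return the polygamy of Lemma 3.

**Theorem 4.** *For $K=2$ and any strict rankings on a parity graph, Algorithm 2 returns a stable polygamy in time $O(L+|\mathcal E|)$.*

*Proof.* At every stage the remaining tree decomposes the current graph, and each remaining piece is complete or bipartite. For a leaf piece, $(X,F)$ is detachable in the current graph.

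If the piece is bipartite, the neighbors of its marker lie in one class, so Lemma 5 applies. If it is complete, any two of its non-marker cells are adjacent and have the same other neighbors in the current graph. They can thus be contracted using Lemma 6. The same holds in step 3. Correctness now follows from Lemmas 4 and 3.

Each summary depends only on its own piece, so the intermediate graphs need not be built. Computing, storing and expanding the summaries takes time linear in the total size of the pieces. ∎

This completes the proof of Theorem 1.

## VI. The RP&R Algorithm on Acyclic Graphs

RP&R [1] starts with every cell holding $V$. In each *iteration*, the channels $1,\dots,K$ take one *turn* each, in this order. In its turn, channel $s$ visits the cells from its best to its worst and applies two rules:

- If $s$ is available to $\ell$, then $\ell$ takes $s$, unless it holds a channel that it prefers.
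- If $s$ is unavailable to $\ell$ and $\ell$ holds $s$, then $\ell$ moves to $V$.

No visit changes a stable polygamy. Since forests are block graphs, a stable polygamy always exists on them. The question is whether RP&R finds one.

**Theorem 5.**

1. *If $G$ is a forest and $K\le2$, then under any strict rankings RP&R reaches a stable polygamy within $\min\{L,\lfloor(L+3)/2\rfloor\}$ iterations.*
2. *For every $K\ge3$, there are a tree and strict rankings for which RP&R never reaches a stable polygamy.*

### A. Convergence with at Most Two Channels

*Proof of Theorem 5(1).* One iteration suffices if $K=1$ or $L=1$. Assume that $K=2$ and $L\ge2$, so that $T:=\lfloor(L+3)/2\rfloor\le L$.

Let $x_t(\ell,s)=1$ if $\ell$ holds $s$ right after the turn of $s$ in iteration $t$, and let it be $0$ otherwise. Put $x_0=0$. Give delay $d=1$ to the arcs of $D$ of the form $(\ell,1)\to(\ell,2)$, and delay $d=0$ to all other arcs. For $t\ge1$, the rules of RP&R state that

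$$x_t(p)=1\iff x_{t-d(p,q)}(q)=0\ \text{ for every arc }p\to q. \tag{4}$$

We first show that every directed cycle of $D$ has even length and total delay $1$. The two copies of a forest edge form a cut in $D$, so a cycle uses both or neither. The forest edges used thus form a subtree. Its maximum degree is at most two, so it is a path. The cycle follows this path on one channel and returns on the other, switching channels only at the two ends. This proves the claim.

Say that $p$ *changes at $t$* if $x_t(p)\ne x_{t-1}(p)$. If $p$ changes at $t\ge2$, then by (4) there is an arc $p\to q$ such that $q$ changes in the opposite direction at $t-d(p,q)$. Starting from a change at $t\geq2$, follow such arcs until the time drops to $1$.

This walk cannot repeat a pair. A first repetition would close a directed cycle of even length and delay $1$. Some pair would then change in the same direction in two consecutive iterations, which is impossible.

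The walk is therefore a path with $t-1$ arcs from channel 1 to channel 2. It has at least $t-2$ arcs from channel 2 to channel 1. Each cell has only one arc between its two pairs, so $2t-3\le L$, that is, $t\le T$.

Hence $x_{T+1}=x_T$, and by (4) the support of $x_T$ satisfies (1). In particular, it contains at most one pair of each cell. So it is exactly the set of real assignments at the end of iteration $T$, and that polygamy is stable. ∎

### B. Cycling with Three or More Channels

*Proof of Theorem 5(2).* We construct a list instance in which only channels $1,2,3$ are listed, and in which a visit to an unlisted pair does nothing.

This suffices for the following reason. In the completion, availability for a listed pair depends only on listed pairs, and a cell accepts a listed channel in place of either $V$ or an unlisted channel. A visit to an unlisted pair leaves $\phi^\circ$ unchanged. So $\phi^\circ$ follows the run on the list instance. If that run changes forever, then $\phi$ is never stable.

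*Step 1: The tree.* A *branch* has four cells $w,y,z,e$ and the edges $wy$, $yz$, $we$. Its cell $w$ is joined to a center $c$. The lists, with the best choice first, are

$$w:(1,3,2),\qquad y:(2,1,3),\qquad z:(3,2,1),\qquad e:(2,1).$$

The channels order adjacent cells as follows, where $>$ means preferred:

- Channel 1: $c>w$, $\ y>w$, $\ z>y$, $\ e>w$.
- Channel 2: $w>c$, $\ w>y$, $\ z>y$, $\ w>e$.
- Channel 3: $w>c$, $\ y>w$, $\ y>z$.

Attach three branches $j=0,1,2$ to $c$, adding $5j$ modulo $3$ to every channel label in branch $j$. The center has the list $(1,2,3)$. Comparisons along the edges of a tree always extend to a strict ranking.

*Step 2: A periodic run.* Number the turns of the three listed channels by $\tau=1,2,\dots$, so that turn $\tau$ belongs to channel $\tau$ modulo $3$.

The center affects branch $0$ only in turns of channel 1. Suppose that, among these turns, it holds channel 1 exactly after those with $\tau\equiv1\pmod{15}$. Applying the two rules turn by turn gives the following states of branch $0$.

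| $\tau$ | channel | $(w,y,z,e)$ | $\tau$ | channel | $(w,y,z,e)$ |
|---|---|---|---|---|---|
| 0 | start | $(1,2,3,2)$ | 8 | 2 | $(2,1,2,1)$ |
| 1 | 1 | $(V,2,3,2)$ | 9 | 3 | $(3,1,3,1)$ |
| 2 | 2 | $(2,V,3,V)$ | 10 | 1 | $(3,1,3,1)$ |
| 3 | 3 | $(2,3,V,V)$ | 11 | 2 | $(3,2,3,2)$ |
| 4 | 1 | $(2,3,1,1)$ | 12 | 3 | $(3,2,3,2)$ |
| 5 | 2 | $(2,3,2,1)$ | 13 | 1 | $(1,2,3,2)$ |
| 6 | 3 | $(2,3,2,1)$ | 14 | 2 | $(1,2,3,2)$ |
| 7 | 1 | $(2,1,2,1)$ | 15 | 3 | $(1,2,3,2)$ |

The table has period $15$. The branch makes the current channel unavailable to $c$ exactly when $\tau\equiv2,5,8,9,12\pmod{15}$. Modulo $5$, these values cover $0,2,3,4$ and miss $1$.

Define $\phi_0$ by putting $c$ at $V$ and putting branch $j$ in the relabeled state of row $-5j\bmod15$. The rows used are $0$, $10$ and $5$, so $\phi_0$ is harmonious. We claim that, starting from $\phi_0$, branch $j$ follows the relabeled table with a lag of $5j$ turns.

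As long as the branches do so, together they make the current channel unavailable to $c$ exactly when $\tau\not\equiv1\pmod5$. Hence $c$ takes the channel of each turn $\tau\equiv1\pmod5$, and loses it in turn $\tau+3$. It is thus back at $V$ before turn $\tau+5$.

Branch $j$ is affected by $c$ only in turns $\tau\equiv1+5j\pmod3$. Among these, $c$ takes the channel exactly when $\tau\equiv1+5j\pmod{15}$. This is the input assumed in the table. Within a turn there is no circularity, since two branches have priority over $c$, and $c$ has priority over the third. The claim follows by induction on $\tau$. So the run from $\phi_0$ changes forever.

*Step 3: Reaching $\phi_0$ from the prescribed start.* For every listed pair $(\ell,s)$ of these thirteen cells with $s\ne\phi_0(\ell)$, add a new path and join its last cell to $\ell$.

- If $s=1$, use $a_1a_2a_3$ with the lists $(2,1)$, $(1)$, $(1)$.
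- If $s\in\{2,3\}$, use $a_1a_2a_3a_4$ with the lists $(2,1)$, $(1)$, $(1,s)$, $(s)$.

On each new edge, a channel listed by both endpoints prefers the endpoint farther from $\ell$. The graph is still a tree, and $\ell$ does not affect the new path.

In iteration 1, the cell $a_1$ takes channel 1 and later moves to channel 2 for good. So $a_2$ is denied channel 1 in iteration 1 and holds it from iteration 2 onward. Consequently, $a_3$ takes channel 1 in iteration 1 and loses it in iteration 2. If $s\ne1$, then $a_4$ takes $s$ in iteration 1, and is permanently displaced by $a_3$ in iteration 2.

In both cases, the path makes $s$ unavailable to $\ell$ in iteration 1 and has no other effect on $\ell$. Since $\phi_0$ is harmonious, the thirteen cells are in state $\phi_0$ after iteration 1. From then on they follow Step 2. ∎

**Remark 1.** With four channels, RP&R already cycles on the six-cell path $abcdef$. Give these cells, in order, the lists

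$$(3,4,1),\quad(2,4,1,3),\quad(1,3,2),\quad(3,1,4),\quad(4,2,3,1),\quad(1,2).$$

Let channels $1,2,3,4$ rank the cells that list them as $abedcf$, $cbfe$, $baced$, $abde$, respectively. The states after iterations 1 to 4 are

$$(3,2,1,4,3,2),\quad(4,3,2,3,4,1),\quad(3,4,3,4,V,1),\quad(3,2,1,4,3,2).$$

## VII. Conclusion

Under strict rankings, an interference graph guarantees a stable polygamy with two channels exactly when it is a parity graph, and with three or more channels exactly when it is a block graph. Whenever this guarantee holds, a stable polygamy can be computed in linear time. RP&R is reliable on all forests only with at most two channels, whereas Prune and Commit solves every forest instance with any number of channels.

## References

[1] D. Ben Ami and K. Cohen, "A stable polygamy approach to spectrum access with channel reuse," arXiv:2408.12402, 2024.

[2] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, 1962.

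[3] A. Leshem, E. Zehavi, and Y. Yaffe, "Multichannel opportunistic carrier sensing for stable channel access control in cognitive radio systems," *IEEE J. Sel. Areas Commun.*, vol. 30, 2012.

[4] F. Maffray, "Kernels in perfect line-graphs," *J. Combin. Theory Ser. B*, vol. 55, 1992.

[5] E. Boros and V. Gurvich, "Perfect graphs are kernel solvable," *Discrete Math.*, vol. 159, 1996.

[6] G. Ravindra and K. R. Parthasarathy, "Perfect product graphs," *Discrete Math.*, vol. 20, 1977.

[7] D. de Werra and A. Hertz, "On perfectness of sums of graphs," *Discrete Math.*, vol. 195, 1999.

[8] G. Csáji, "Finding integral stable matchings is PPAD-complete: Unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs," arXiv:2611.28976, 2026.

[9] A. Pass-Lanneau, A. Igarashi, and F. Meunier, "Perfect graphs with polynomially computable kernels," arXiv:1801.02253, 2018.

[10] K. Chandrasekaran and K. Kalathur, "Polynomial-time stable matching in network hypergraphs," arXiv:2608.24728, 2026.

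[11] T. Fleiner, "A fixed-point approach to stable matchings and some applications," *Math. Oper. Res.*, vol. 28, 2003.

[12] L. L. Didi and K. Cohen, "Distributed learning in Markovian restless bandits over interference graphs for stable spectrum sharing," arXiv:2512.17161, 2025.

[13] D. Gusfield and R. W. Irving, *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[14] J. Hopcroft and R. Tarjan, "Efficient algorithms for graph manipulation," *Commun. ACM*, vol. 16, 1973.

[15] E. Dahlhaus, "Parallel algorithms for hierarchical clustering and applications to split decomposition and parity graph recognition," *J. Algorithms*, vol. 36, 2000.

[16] P. Charbit, F. de Montgolfier, and M. Raffinot, "Linear time split decomposition revisited," *SIAM J. Discrete Math.*, vol. 26, 2012.

[17] S. Cicerone and G. Di Stefano, "On the extension of bipartite to parity graphs," *Discrete Appl. Math.*, vol. 95, 1999.
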